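# The computational cost of common noise in a mean-field game of market-making

Claude

*Autonomous unpublished manuscript*

**Abstract.** We add one scalar public component to the trading signals in the market-making game of Baldacci, Bergault, and Possamaï. Approximating the expected equilibrium price, or the opening quote of the market-maker, then becomes PSPACE-hard, even if the public component is driven by a fixed three-state Markov chain. The hard markets have polynomially large impact, risk aversion and public signal, slow trading, and binding bounds on the quotes. Under the exponential time hypothesis, the running time must be exponential in the risk limit, while polynomial space always suffices. Without common noise, we compute an $\varepsilon$-equilibrium, for any impact, in time polynomial in $1/\varepsilon$ and in the data written in unary. Equilibrium errors are measured uniformly over public scenarios, and the lower bounds also cover exact equilibria.

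## 1 Introduction

A dealer who carries inventory needs to know where the orders of her clients will push the price. In the models of Ho and Stoll [11], Avellaneda and Stoikov [3], and Guéant, Lehalle, and Fernandez-Tapia [10], the clients are passive and the question does not arise. Baldacci, Bergault, and Possamaï [4] replace them with a continuum of market-takers, who optimise their quotes given a private signal and move the price through a linear permanent impact, as in Cardaliaguet and Lehalle [6]. They prove that an equilibrium exists, and compute one with a fixed-point loop whose convergence is not analysed. Their conclusion proposes two extensions, a common noise in the signals and a feedback from the market-maker to the market-takers, and warns that numerical tractability would be lost.

It is not obvious that common noise alone has this effect. Linear–quadratic trading games with common signals can be solved explicitly, see Casgrain and Jaimungal [7], Neuman and Voß [15], or Bergault and Sánchez-Betancourt [5]. In [4] too, the traders interact through a single number, which is linear in their distribution. Moll and Ryzhik [14] observe that a low-dimensional coupling gives no evident simplification of the master equation, but this does not exclude some other efficient algorithm.

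The closest lower bounds that we know of are due to Yardim, Goldman, and He [19]. They prove PPAD-completeness for classes of mean-field games without common noise, in which the reduction chooses how the data depend on the whole distribution. Here there is no such freedom: the dynamics, the form of the rewards and the coupling are those of [4], and all market-takers have the same preferences.

We show that common noise by itself takes the game of [4] from polynomial time to PSPACE-hardness. The main result is a family of markets in which every equilibrium evaluates a quantified Boolean formula. The formula reaches the market-takers only through one public signal, and its truth value decides at which end of the admissible range the market-maker posts her first bid. The same markets give an unconditional exponential lower bound on the size of any recombining tree that carries the equilibrium price. Two algorithms complete the picture. The first runs in polynomial time when there is no common noise, with no smallness condition on the impact. The second shows that the lower bounds are essentially tight.

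Several ideas are borrowed. Evaluating a formula on a tree of random events goes back to Papadimitriou [16], and using a probability distribution as memory to Papadimitriou and Tsitsiklis [17]. Our traders buy because they expect later purchases, as in the Keynesian beauty contests of Allen, Morris, and Shin [2]. The first algorithm combines a monotonicity argument in the spirit of Lasry and Lions [13] and Gomes and Saúde [8] with a reduction to a low-dimensional fixed point, a device also used by Graber and Mészáros [9]. The second is a recursion on continuation values, as in Abreu, Pearce, and Stacchetti [1].

Section 2 explains the mechanism informally and Section 3 defines the game. The results are stated in Section 4, and the hard markets are built in Section 5. The theorems are proved in the appendices.

**Notations.** We write $[\![a,b]\!]:=[a,b]\cap\mathbb Z$. The norm $\|\cdot\|$ is the supremum over times, states and public scenarios, and $|\cdot|_1$ is the $\ell^1$ norm. The symbol $\mathrm{poly}$ stands for a quantity bounded by a fixed polynomial in the size $\mathsf S$ of the market, defined in Section 3.3.

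## 2 Some motivation: a crowd that remembers and anticipates

This section is heuristic and is not used in the proofs.

Suppose that inventories are initially uniform, and that the market-takers are very risk-averse but can only trade at a small net rate $\nu$. A strong public signal then acts as a target inventory $\theta_t$. Those below it buy as fast as they can, and those above it sell. To first order in $\nu$, the net order flow is proportional to $\theta_t$.

At second order, the flow also depends on how many traders have already crossed the level $\theta_t$, and hence on the time that the target has spent above this level. Placing the target just above or just below a level therefore stores one bit in the distribution of inventories. Returning to that level later makes the bit visible in the price.

The target can also be placed, for a short while, halfway between two levels. The traders at those levels then buy if they expect the price to rise by more than a chosen threshold, and sell otherwise. Their own orders are part of what earlier traders try to forecast. Since a threshold applied to the average of two bits computes either their conjunction or their disjunction, a chain of such episodes evaluates quantifiers backwards in time. The work lies in showing that every equilibrium behaves in this way, although the impact is large and expectations could be self-fulfilling.

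## 3 The mean-field problem with common noise

### 3.1 Probabilistic framework

We choose the unit of money so that $\sigma/k^m=1$ in the notation of [4]. We write $Q$ for the risk limit $\tilde q^m$, and absorb the factor $\sigma^2$ into the risk aversions $\gamma$ and $\phi$.

The representative market-taker has an inventory $q_t\in[\![-Q,Q]\!]$ and a private signal $b_t\in[\![-\tilde b,\tilde b]\!]$, with initial joint law $p_0$. The signal jumps by $\pm1$ at rates $\bar\lambda^\pm$ within its range, and $\mathcal K$ is its generator. He chooses predictable quotes $\delta^b,\delta^a\in[-\delta_\infty,\delta_\infty]$, and buys and sells one unit at the rates
$$
\lambda^b_t=\mathbf 1_{\{q_{t-}<Q\}}\Lambda^m(\delta^b_t),\qquad \lambda^a_t=\mathbf 1_{\{q_{t-}>-Q\}}\Lambda^m(\delta^a_t),\qquad \Lambda^m(\delta):=A^m\mathrm e^{-\delta}.
$$
The extreme rates are $\alpha:=\Lambda^m(-\delta_\infty)$ and $\beta:=\Lambda^m(\delta_\infty)$.

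The only new ingredient is the following. The horizon $T$ is an integer, and $(Z_j)_{0\le j<T}$ is a homogeneous Markov chain on a finite set $\mathcal Z$. It starts from a given state and is independent of all private randomness. The value $Z_j$ is announced at time $j$, and $Z_t:=Z_j$ during *period* $j$, the interval $[j,j+1)$. A *scenario* is a path of positive probability, and $\mathbb G=(\mathcal G_t)$ is the filtration of $Z$. The trading signal is now
$$
b_t+\zeta_t,\qquad \zeta_t:=\zeta(t,Z_t),
$$
where each $\zeta(\cdot,z)$ is constant on the intervals $[i/\mathsf m,(i+1)/\mathsf m)$, for some integer $\mathsf m$. The case $\zeta=0$ is the model of [4].

### 3.2 Optimisation problems and definition of equilibria

Let $\mathcal C$ be the space of continuous $\mathbb G$-adapted processes starting from $0$. An element $P\in\mathcal C$ represents the displacement of the price due to impact. The Brownian part of the price does not affect the expectations below. Given $P$, the market-taker maximises
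$$
\mathbb E\bigg[\int_0^T\big(\delta^b_t\lambda^b_t+\delta^a_t\lambda^a_t+(b_t+\zeta_t)q_t-\gamma q_t^2\big)\mathrm dt+\int_0^Tq_t\,\mathrm dP_t\bigg].\tag{3.1}
$$
The last integral is a finite sum, because $q$ is piecewise constant.

Let $W^m_t(q,b)$ be his value function and $w_t(q,b):=W^m_t(q,b)+qP_t$. Set $H(x):=\max_{|\delta|\le\delta_\infty}\Lambda^m(\delta)(\delta+x)$. The unique maximiser is the projection of $1-x$ on $[-\delta_\infty,\delta_\infty]$. The corresponding rate is $H'(x)\in[\beta,\alpha]$, which is $\alpha$-Lipschitz in $x$. The standard verification argument, as in [4, Appendix B], applies period by period and gives
$$
-\partial_tw_t=\mathcal H_t(w_t,P_t),\qquad w_{j-}=\mathbb E[w_j\,|\,\mathcal G_{j-1}],\qquad w_T(q,b)=qP_T,\tag{3.2}
$$
where
$$
\begin{aligned}
\mathcal H_t(w,P)(q,b):={}&(b+\zeta_t)q-\gamma q^2+\mathcal Kw(q,b)+\mathbf 1_{\{q<Q\}}H\big(w(q+1,b)-w(q,b)-P\big)\\
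&+\mathbf 1_{\{q>-Q\}}H\big(w(q-1,b)-w(q,b)+P\big).
\end{aligned}
$$
The optimal rates $\lambda^b_t(q,b)$ and $\lambda^a_t(q,b)$ are obtained by replacing $H$ with $H'$ in the last two terms. Let $\mathcal L(w_t,P_t)$ be the resulting generator of $(q,b)$. The law $p_t$ of $(q_t,b_t)$ given $\mathcal G_t$, the net order flow $F$, and the displacement $\Gamma(P)$ that it causes are given by
$$
\partial_tp_t=p_t\mathcal L(w_t,P_t),\qquad F_t:=\sum_{q,b}p_t(q,b)\big(\lambda^b_t-\lambda^a_t\big)(q,b),\qquad \Gamma(P)_t:=\kappa\int_0^tF_s\,\mathrm ds.\tag{3.3}
$$
Notice that $|F|\le\alpha$.

**Definition 3.1.** A process $P\in\mathcal C$ is an *$\varepsilon$-equilibrium* if $\|P-\Gamma(P)\|\le\varepsilon$, and an *equilibrium* if $P=\Gamma(P)$.

As in [4], the market-maker does not influence the market-takers. She maximises (3.1) with no signal, risk aversion $\phi$ and risk limit $\tilde q$. Her quote $\delta\in[-\delta_\infty,\delta_\infty]$ is filled at rate $A\exp(-\frac k\sigma(\delta+\bar\delta_t))$, where $\bar\delta_t$ is the average quote of the market-takers on the opposite side. If $W$ is her value function, her *opening bid quote* at zero inventory is the projection of $\sigma/k+W_0(0)-W_0(1)$ on $[-\delta_\infty,\delta_\infty]$.

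**Remark 3.2.** The impact in (3.3) is driven by the actual net flow, as in the $N$-player game of [4]. In the corresponding formula of [4, Section 3.3], the two boundary indicators appear interchanged. We also enforce the constraint $|\delta|\le\delta_\infty$ of [4] in the optimal feedback.

### 3.3 The computational problem

A *market* is a list of the above data, all rational, with $\delta_\infty$ specified through $\mathrm e^{\delta_\infty}$. Its *size* $\mathsf S$ is the largest of $2,T,\mathsf m,Q,\tilde b,|\mathcal Z|$ and the absolute values of all numerators and denominators. Thus the input is written in unary, and hardness cannot come from exponentially large or small parameters.

> **PRICE.** Given a market and $\varepsilon\in(0,1]$, return a number within $\varepsilon$ of $\mathbb E[P_T]$, for some $\varepsilon$-equilibrium $P$.

The algorithm is free to choose among equilibria.

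## 4 Main results

We consider formulas
$$
\Psi=\mathsf Q_1y_1\cdots\mathsf Q_ny_n\ \bigvee_{i=1}^n(\ell_{i,1}\wedge\ell_{i,2}\wedge\ell_{i,3}),\tag{4.1}
$$
where $\mathsf Q_j\in\{\exists,\forall\}$ and each literal $\ell_{i,r}$ is a variable or its negation. Deciding quantified 3-CNF formulas is PSPACE-complete, see Stockmeyer [18]. By negation and padding, the same holds for (4.1), with $n$ above any fixed constant. The next two results are proved in Appendix A.

**Theorem 4.1.** *Fix an integer $\tilde b\ge0$, rationals $\bar\lambda^\pm\ge0$, and $\delta_\infty>0$ with $\mathrm e^{\delta_\infty}$ rational. There are a three-state transition matrix and a polynomial-time algorithm with the following property. Given a formula (4.1) with $n$ large enough, the algorithm returns an integer $v$ and a market with these data, of size $n^{O(1)}$, with $Q=4n+1$, $T=2n+2$ and uniform initial inventories, such that for every $1$-equilibrium $P$*

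*(i) if $\Psi$ is true, then $\mathbb E[P_T]\ge v+50n^3$ and the opening bid quote is $-\delta_\infty$;*

*(ii) if $\Psi$ is false, then $\mathbb E[P_T]\le v-50n^3$ and the opening bid quote is $+\delta_\infty$.*

*In particular,* PRICE *is PSPACE-hard, already for $\varepsilon=1$.*

The choice $\tilde b=0$ is allowed, so private information plays no role.

Say that $P\in\mathcal C$ has *width* at most $r$ if, at each integer date $j$, the histories $(Z_0,\dots,Z_j)$ can be split into $r$ classes so that $(P_t-P_j)_{t\ge j}$ depends only on the class and on the later announcements. A price represented on a recombining tree or grid with $r$ nodes per date has width at most $r$.

**Corollary 4.2.** *Consider the markets of Theorem 4.1.*

*(i) Under the exponential time hypothesis, no algorithm solves* PRICE *on them, with $\varepsilon=1$, in time $2^{o(Q)}\mathsf S^{O(1)}$, nor in time $\mathsf S^{o(Q/\log Q)}$.*

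*(ii) Unconditionally, for every large $n$, there is one of them in which every $1$-equilibrium has width at least $2^{(Q-1)/4}$.*

The two upper bounds below are proved in Appendix B. The first covers the original model and shows that common noise is responsible for Theorem 4.1.

**Theorem 4.3.** *If $|\mathcal Z|=1$, a piecewise affine $\varepsilon$-equilibrium can be computed in time $(\mathsf S/\varepsilon)^{O(1)}$.*

**Theorem 4.4.** *Every market has an equilibrium. The problem* PRICE *can be solved in space $(\mathsf S/\varepsilon)^{O(1)}$. It can also be solved in time $(\mathsf S/\varepsilon)^{O(d|\mathcal Z|)}$, where $d:=(2Q+1)(2\tilde b+1)$.*

For fixed $\tilde b$ and $|\mathcal Z|$, this exponent is $O(Q)$. Under the exponential time hypothesis, it is therefore optimal up to a factor $\log Q$.

## 5 The hard markets

Here and in Appendix A, the constants in $O(\cdot)$ depend only on $\delta_\infty$ and $\tilde b$, and $n$ is large enough.

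### 5.1 Parameters and announcements

Set $K:=n^3$, $\nu:=n^{-8}$ and $L:=2Q+1$. The parameters are given in Table 1.

| Parameter | Value |
|---|---|
| Risk limit | $Q=4n+1$ |
| Horizon | $T=2n+2$ |
| Initial law | $q_0$ uniform, $b_0=0$ |
| Intensity | $A^m=\nu/(\mathrm e^{\delta_\infty}-\mathrm e^{-\delta_\infty})$, so that $\alpha-\beta=\nu$ and $\alpha=O(\nu)$ |
| Risk aversion | $\gamma=Kn^4$ |
| Permanent impact | $\kappa=3KL/\nu^2$ |

*Table 1: parameters of the market-takers.*

Let $\mathcal Z:=\{0,1,\dagger\}$ and $Z_0:=0$. From $0$ or $1$, the chain moves to each of $0$ and $1$ with probability $1/60$, and otherwise to the absorbing state $\dagger$. Period $j$ is *live* if $Z_j\ne\dagger$. In a live period $j\in[\![1,n]\!]$, we interpret $Z_j$ as the value of $y_j$. The literals $y_j$ and $\neg y_j$ receive the numbers $2j-1$ and $2j$.

### 5.2 The target inventory

We define an integer $\theta_t$, a function of $(t,Z_t)$, as follows.

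- *Writing.* The two halves of a live period $j\in[\![1,n]\!]$ are assigned to the literals $2j-1$ and $2j$. During the half assigned to $l$, the target is $2l-1$ if this literal is true, and $2l$ if it is false.
- *Reading.* The three thirds of a live period $n+i$, $i\in[\![1,n]\!]$, are assigned to the three literals of the $i$-th conjunction. During a third assigned to $l$, the target is $2l$.
- In the last period, the target is $Q$ in every state.
- In all other cases, the target is $0$.

For $e\in[\![1-Q,Q]\!]$, *edge* $e$ joins the inventories $e-1$ and $e$. Let $s_e(t):=1$ if $e\le\theta_t$, and $s_e(t):=-1$ otherwise. Define
$$
M_e(t):=\int_0^ts_e(u)\,\mathrm du,\qquad
f_t:=\begin{cases}-3\big(M_{\theta_t}(t)+M_{\theta_t+1}(t)\big),&t<T-1,\\[2pt] -3\big(\alpha M_Q(t)+\beta M_{1-Q}(t)\big)/\nu,&t\ge T-1.\end{cases}
$$
We will see that $Kf$ is the second-order drift of the price. Let $\chi_t:=3$ while a true literal is being read, and $\chi_t:=0$ otherwise. Set $f^\circ:=f-\chi$.

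**Lemma 5.1.** *We have $f^\circ_t=O(n)$. Moreover, $f^\circ_t$ depends only on $t$, on $Z_t$ and, if $Z_t=\dagger$, on the date of absorption.*

*Proof.* The bound follows from $|M_e|\le T$. Given which periods are live, $s_e(u)$ depends on the announced bits only when $e=2l$ and literal $l$ is being written at time $u$. When the target is $0$ or $Q$, the formula for $f$ involves the edges $0,1$ or the edges $Q,1-Q$, and none of these belongs to a literal. While $l$ is being written, the only literal edge involved is $2l$, which has been affected only by the current bit. While $l$ is being read, the edges are $2l$ and $2l+1$. Writing lasted half a period, so $M_{2l}(t)$ is smaller by exactly $1$ if $l$ is true than if it is false. This difference contributes $\chi_t$. $\square$

By the Markov property, in a live period $j$ with $Z_j=z$, the number
$$
c_{j,z}:=\mathbb E\bigg[\int_j^Tf^\circ_t\,\mathrm dt\,\bigg|\,\mathcal G_j\bigg]=O(n^2)
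$$
depends only on $(j,z)$. It is computed in polynomial time by summing over the period, its state and the date of absorption.

### 5.3 The public signal

Each live period $j\le2n$ contains a *gate*, the interval $[j+\nu^2,\,j+\nu^2+20\nu]$. Its threshold is
$$
a_j:=\begin{cases}2,&j<n\text{ and }\mathsf Q_{j+1}=\exists,\\ 4,&j<n\text{ and }\mathsf Q_{j+1}=\forall,\\ 3,&n\le j\le2n.\end{cases}
$$
A time is *regular* if it lies at distance at least $\nu^2$ from the gates and from all multiples of $1/6$. The times that are neither regular nor in a gate are *transitions*. In each scenario, the gates have total length $O(n\nu)$, and the transitions have total length $O(n\nu^2)$.

Let $h$ be the continuous process that vanishes at integer times, satisfies
$$
h_t=\begin{cases}2\gamma\theta_t(T-t),&t\text{ regular},\ t<T-1,\\ 2\gamma Q,&t\text{ regular},\ t>T-1,\\ \gamma(T-t)-\big\lfloor K(c_{j,Z_j}+a_j-\tfrac12)\big\rfloor,&t\text{ in the gate of period }j,\end{cases}
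$$
and is interpolated linearly elsewhere. The public signal is
$$
\zeta_t:=-\partial_th_t-\mu^\circ_t,\qquad\text{where}\quad\mu^\circ_t:=\frac{6K}{\nu}\theta_t\mathbf 1_{\{t\text{ regular}\}}.\tag{5.1}
$$
It is a function of $(t,Z_t)$ of the required form, with $\mathsf m=6/\nu^2$. Finally, set
$$
v:=\bigg\lfloor\mathbb E\int_0^T\mu^\circ_t\,\mathrm dt+K(c_{0,0}+60)\bigg\rfloor.
$$
We have $v=O(n^{13})$. Also $v>0$, because $\mu^\circ\ge0$ and the last period contributes an amount of order $n^{12}$. The market-maker has $\tilde q=1$, $k/\sigma=1$, $A=n^{-14}$ and $\phi=v/T$. All numerators and denominators are $n^{O(1)}$, and the market is computed in polynomial time.

## 6 Conclusion

Without common noise, approximate equilibria of the game of [4] can be computed in polynomial time at any level of impact. Unless P = PSPACE, this guarantee cannot be extended to signals with a public component, even though the market-takers still ignore the market-maker. The distribution of their inventories stores a number of bits proportional to the risk limit, and their forecasts of each other compute with those bits.

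These are worst-case statements. The construction needs large impact and risk aversion, slow trading and saturated quotes, and it says nothing about a fixed calibration. It also relies on the equilibrium condition holding in unlikely scenarios, as it does in an exact equilibrium. We leave open the complexity of making $P-\Gamma(P)$ small only on average.

## Appendix A. Proof of Theorem 4.1 and Corollary 4.2

Fix a $1$-equilibrium $P$ of the market of Section 5, and set
$$
Y_t:=P_t-\int_0^t\mu^\circ_s\,\mathrm ds,\qquad D_t:=\mathbb E[Y_T\,|\,\mathcal G_t]-Y_t,\qquad \Delta_t(e,b):=W^m_t(e,b)-W^m_t(e-1,b).
$$
We first show that the crowd follows the target, then expand the price, and finally analyse the gates.

*Step 1: marginal values.* By (5.1) and $h_T=0$,
$$
g_t:=\mathbb E\bigg[\int_t^T\zeta_s\,\mathrm ds+P_T-P_t\,\bigg|\,\mathcal G_t\bigg]=h_t+D_t.
$$
Consider any strategy started from inventory $q$ at time $t$. The trader's information says no more about future announcements than $\mathbb G$ does. Integration by parts therefore gives, conditionally on the information at time $t$,
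$$
\mathbb E\int_t^Tq_s(\zeta_s\,\mathrm ds+\mathrm dP_s)=qg_t+\mathbb E\int_t^Tg_s\,\mathrm dq_s,\qquad \int_t^Tq_s^2\,\mathrm ds=q^2(T-t)+\int_t^T(T-s)\,\mathrm d(q_s^2).
$$
The expected number of trades is at most $2\alpha T$. Hence
$$
\big|W^m_t(q,b)-qg_t+\gamma q^2(T-t)\big|\le Q\tilde bT+2\alpha T\Big(\delta_\infty+\sup_{s\ge t}|g_s|+2\gamma QT\Big),\tag{A.1}
$$
where the supremum also runs over scenarios.

Let $(\mathrm B_t)$ be the statement that $|D_s|\le\gamma/2$ for all $s\ge t$ and all scenarios. Since $h=O(\gamma n^2)$, the right-hand side of (A.1) is $O(n^2)=O(K/n)$ under $(\mathrm B_t)$. In that case
$$
\Delta_t(e,b)=h_t+D_t-\gamma(2e-1)(T-t)+O(K/n).\tag{A.2}
$$

*Step 2: fluxes.* Say that edge $e$ is *up* at time $t$ if $\Delta_t(e,b)\ge1+\delta_\infty$ for all $b$. It is then crossed upwards at rate $\alpha$ and downwards at rate $\beta$. Say that it is *down* if $\Delta_t(e,b)\le-1-\delta_\infty$ for all $b$, in which case the two rates are exchanged.

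Let $\varrho_t$ be the inventory marginal of $p_t$, and $J_e(t)$ the net upward flux through edge $e$. Then $F=\sum_eJ_e$ and $\partial_t\varrho(q)=J_q-J_{q+1}$, with $J_{-Q}=J_{Q+1}=0$. Moreover,
$$
\beta\varrho(e-1)-\alpha\varrho(e)\le J_e\le\alpha\varrho(e-1)-\beta\varrho(e),
$$
with equality on the right if $e$ is up, and on the left if $e$ is down. Grönwall's lemma gives $\varrho\le\mathrm e^{2\alpha T}/L\le2/L$, and then $L\varrho_t(q)=1+O(n\nu)$. Consequently
$$
|LJ_e|\le\nu+O(n\nu^2),\qquad LJ_e=\begin{cases}\nu+O(n\nu^2),&e\text{ up},\\ -\nu+O(n\nu^2),&e\text{ down}.\end{cases}\tag{A.3}
$$
These estimates require no information on the earlier behaviour of the traders.

*Step 3: the crowd follows the target.* Assume $(\mathrm B_t)$, and let $s\ge t$ be regular. The number $h_s-\gamma(2e-1)(T-s)$ is at least $\gamma$ if $e\le\theta_s$, and at most $-\gamma$ otherwise. By (A.2), the edges $e\le\theta_s$ are up and the others are down. There are $Q+\theta_s$ of the former and $Q-\theta_s$ of the latter, so (A.3) yields
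$$
\kappa F_s=\mu^\circ_s+O(Kn^2).
$$
The non-regular times have total length $O(n\nu)$, and $|\kappa F|\le\kappa\alpha=O(Kn/\nu)$ at all times. Since $\|P-\Gamma(P)\|\le1$, we obtain $|D_t|=O(Kn^3)$, so that $|D_t|\le\gamma/4$ in every scenario.

Let $\bar D(t)$ be the maximum of $|D_t|$ over the finitely many scenarios. This function is continuous on each period, and $\bar D(T-)=\bar D(T)=0$. At an announcement, $D_{j-}=\mathbb E[D_j|\mathcal G_{j-1}]$, so $\bar D(j-)\le\bar D(j)$. Let $t^\star$ be the infimum of the times $t$ for which $(\mathrm B_t)$ holds. By right-continuity, $(\mathrm B_{t^\star})$ holds, and thus $\bar D(t^\star)\le\gamma/4$. If $t^\star>0$, the bound $\gamma/2$ would extend to the left of $t^\star$. Hence $t^\star=0$.

It follows that (A.2) holds at all times, and that at every regular time the edges are oriented by the signs $s_e$. In the gate of period $j$, (A.2) reads
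$$
\Delta_t(e,b)=2\gamma(1-e)(T-t)+D_t-K\big(c_{j,Z_j}+a_j-\tfrac12\big)+O(K/n).\tag{A.4}
$$
In a gate, the edges $e\le0$ are therefore up, and the edges $e\ge2$ are down.

*Step 4: expansion of the price.* Integrating (A.3) gives
$$
L\sum_{q\ge e}\varrho_t(q)=Q-e+1+\nu M_e(t)+O(n^2\nu^2).\tag{A.5}
$$
At a regular time $t<T-1$, summing the drifts of all inventory levels gives
$$
F_t=\nu\bigg(\sum_{q<\theta_t}\varrho_t(q)-\sum_{q>\theta_t}\varrho_t(q)\bigg)+\beta\big(\varrho_t(-Q)-\varrho_t(Q)\big).
$$
By (A.5), both $L\varrho_t(-Q)$ and $L\varrho_t(Q)$ equal $1-\nu t+O(n^2\nu^2)$. At a regular time in the last period, we have instead $F_t=\nu-\alpha\varrho_t(Q)+\beta\varrho_t(-Q)$. In both cases, substituting (A.5) yields
$$
\kappa F_t=\mu^\circ_t+Kf_t+O(Kn^2\nu).
$$

In a gate, let $\xi_t$ be the projection of $(1+LJ_1(t)/\nu)/2$ on $[0,1]$, and set $\xi_t:=0$ outside the gates. Apart from edge $1$, there are $Q$ edges up and $Q-1$ edges down in a gate. By (A.3), we then have $\kappa F_t=6K\xi_t/\nu+O(Kn^2)$, and
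$$
\xi_t=1-O(n\nu)\ \text{ if edge 1 is up},\qquad \xi_t=O(n\nu)\ \text{ if edge 1 is down}.\tag{A.6}
$$
The integral of $|\kappa F|$ over the transitions is $O(Kn^2\nu)$, and so is the integral of $K|f|$ over all non-regular times. The integrated errors thus add up to $O(Kn^3\nu)=O(1)$. Using $\|P-\Gamma(P)\|\le1$ again, we conclude that
$$
Y_t=K\int_0^t\Big(f^\circ_s+\chi_s+\frac6\nu\xi_s\Big)\mathrm ds+O(1),\tag{A.7}
$$
uniformly in the time and the scenario.

*Step 5: the gates.* Define the $\mathcal G_j$-measurable variables
$$
x_j:=\frac1{20\nu}\int_j^{j+1}\xi_s\,\mathrm ds\in[0,1],\qquad r_j:=\int_j^{j+1}\chi_s\,\mathrm ds\in\{0,1,2,3\}.
$$
Both vanish in the last period and in periods that are not live. In a live period $j\le2n$, let $x_{j+1}^z$ be the value of $x_{j+1}$ if the next announcement is $z$. Then
$$
\Sigma_j:=r_j+\mathbb E\bigg[\sum_{i>j}(120x_i+r_i)\,\bigg|\,\mathcal G_j\bigg]=r_j+2\big(x^0_{j+1}+x^1_{j+1}\big)+\omega_j,\tag{A.8}
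$$
where
$$
0\le\omega_j\le\frac3{30}+123\sum_{i\ge2}30^{-i}<\frac14.
$$
For $t$ in the gate of period $j$, (A.4) and (A.7) give
$$
\frac{\Delta_t(1,b)}K=\frac6\nu\int_t^{j+1}\xi_s\,\mathrm ds+\Sigma_j-a_j+\frac12+O(1/n).\tag{A.9}
$$
We claim that
$$
\Sigma_j\ge a_j-\tfrac18\ \Longrightarrow\ x_j=1-O(n\nu),\qquad\quad \Sigma_j\le a_j-\tfrac58\ \Longrightarrow\ x_j=O(n\nu).\tag{A.10}
$$
In the first case, since $\xi\ge0$, (A.9) shows that edge $1$ is up throughout the gate, and (A.6) applies.

In the second case, consider the integral term in (A.9). It is continuous and non-increasing in $t$, and vanishes at the end of the gate. On the largest final subinterval of the gate where it is at most $1/16$, edge $1$ is down. By (A.6), this term is then $O(n\nu)<1/16$ on that subinterval, which must therefore be the whole gate. This proves (A.10).

*Step 6: evaluation of the formula.* In a live period $j\le n$, let $\Psi_j\in\{0,1\}$ be the truth value of (4.1) after removing the first $j$ quantifiers and substituting $Z_1,\dots,Z_j$ for $y_1,\dots,y_j$. In a live period $n+i$, let $\Psi_{n+i}:=1$ if one of the conjunctions numbered $i,\dots,n$ is true, and $\Psi_{n+i}:=0$ otherwise. In particular, $\Psi_{2n+1}=0=x_{2n+1}$.

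For $j\le n$ we have $r_j=0$, while $r_{n+i}$ counts the true literals of the $i$-th conjunction. For $j\ge n$, the two successor values $\Psi^0_{j+1}$ and $\Psi^1_{j+1}$ coincide. The choice of the thresholds thus ensures that, in every live period $j\le2n$,
$$
\Psi_j=1\iff r_j+2\big(\Psi^0_{j+1}+\Psi^1_{j+1}\big)\ge a_j.
$$
Suppose that $|x^z_{j+1}-\Psi^z_{j+1}|\le1/32$ for $z\in\{0,1\}$. If $\Psi_j=1$, then (A.8) gives $\Sigma_j\ge a_j-1/8$. If $\Psi_j=0$, it gives $\Sigma_j\le a_j-1+1/8+1/4=a_j-5/8$. By (A.10), $|x_j-\Psi_j|=O(n\nu)\le1/32$. Backward induction yields $|x_0-\Psi_0|\le1/32$.

Taking expectations in (A.7), we find
$$
\mathbb E[P_T]=v+K(120x_0+\Sigma_0-60)+O(1),\qquad 0\le\Sigma_0\le5.
$$
Both bounds on $\mathbb E[P_T]$ follow.

*Step 7: the market-maker.* Her rates are at most $A\mathrm e^{2\delta_\infty}=O(n^{-14})$. Also $\|P\|\le1+\kappa\alpha T=O(n^{13})$ and $\phi T=v=O(n^{13})$. The argument leading to (A.1), applied with no signal, gives
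$$
W_0(1)-W_0(0)=\mathbb E[P_T]-v+O(1).
$$
Her opening bid quote is therefore $-\delta_\infty$ if $\Psi$ is true, and $+\delta_\infty$ otherwise. This proves Theorem 4.1. $\square$

*Proof of Corollary 4.2.* (i) By Impagliazzo, Paturi, and Zane [12], the exponential time hypothesis implies that satisfiability of 3-CNF formulas with at most $n$ variables and $n$ clauses cannot be decided in time $2^{o(n)}$. Unsatisfiability of such a formula is an instance of (4.1) with universal quantifiers only. Since $Q=4n+1$ and $\mathsf S=n^{O(1)}$, both running times in the statement are $2^{o(n)}$.

(ii) Take $y_i\wedge y_i\wedge y_i$ as the $i$-th conjunction. For $y\in\{0,1\}^n$, consider the scenario in which $(Z_1,\dots,Z_n)=y$ and all later announcements are $0$. By Lemma 5.1 and (A.7), the increment of $P$ over the second half of period $n+i$ equals a constant independent of $y$, plus $\frac32Ky_i+O(1)$. These $2^n$ histories must therefore belong to different classes at date $n+1$. $\square$

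## Appendix B. Proof of Theorems 4.3 and 4.4

Steps 1 and 2 apply to every market. Steps 3 and 4 prove Theorem 4.3, and Step 5 completes the proof of Theorem 4.4.

*Step 1: stability and existence.* For a $\mathcal G_T$-measurable variable $V$, replace the terminal condition in (3.2) with $w_T=qV$, and write $F[P,V]$ for the resulting flow. Then $w$ is the value function of (3.1) with $\int q\,\mathrm dP$ replaced by $Vq_T-\int P\,\mathrm dq$. A trader makes at most $2\alpha T$ trades on average. For two pairs $(P,V)$ and $(P',V')$, we thus have
$$
\|w\|\le\mathrm{poly}\cdot(1+\|P\|+\|V\|),\qquad \|w-w'\|\le Q\|V-V'\|+2\alpha T\|P-P'\|.
$$
The optimal rates differ by at most $\alpha(2\|w-w'\|+\|P-P'\|)$. Markov transition matrices are non-expansive for $|\cdot|_1$, so Duhamel's formula bounds $|p_t-p'_t|_1$ by $4T$ times this quantity. Hence
$$
\|F[P,V]-F[P',V']\|\le\mathrm{poly}\cdot\big(\|P-P'\|+\|V-V'\|\big).\tag{B.1}
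$$
In particular, $\Gamma$ is $\mathrm{poly}$-Lipschitz. It takes values in the compact convex set of $\kappa\alpha$-Lipschitz elements of $\mathcal C$, so Schauder's theorem provides an equilibrium.

*Step 2: discretisation.* Choose $\tau$ so that $1/\tau$ is a multiple of $\mathsf m$ and $\tau(2\alpha+\bar\lambda^++\bar\lambda^-)\le1$. Let $t_i:=i\tau$ and $\mathbb E_i:=\mathbb E[\,\cdot\,|\mathcal G_{t_i}]$. Consider the relations
$$
\begin{aligned}
\hat w_i&\approx\mathbb E_i\hat w_{i+1}+\tau\mathcal H_{t_i}(\mathbb E_i\hat w_{i+1},P_{t_i}),&\qquad \hat w_{T/\tau}&\approx qV,\\
\hat p_{i+1}&\approx\hat p_i\big(\mathrm{Id}+\tau\mathcal L(\hat w_i,P_{t_i})\big),&\hat p_0&\approx p_0.
\end{aligned}\tag{B.2}
$$
Here $\hat w_i$ and $\hat p_{i+1}$ are $\mathcal G_{t_i}$-measurable, and $\approx$ means equality up to $\mathrm{poly}\cdot\tau^2$. This tolerance allows for rounding and for approximate evaluation of $H$ and $H'$.

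Suppose that $P$ is $\mathrm{poly}$-Lipschitz in time and $\|V\|\le\mathrm{poly}$. By Step 1 and (3.2)–(3.3), the processes $w$, $p$ and $F$ are $\mathrm{poly}$-Lipschitz on each period. The exact solution therefore satisfies (B.2).

Conversely, the map $w\mapsto w+\tau\mathcal H_t(w,P)$ is order-preserving and commutes with the addition of constants, so it is non-expansive for the supremum norm. The matrix $\mathrm{Id}+\tau\mathcal L$ is stochastic, and $\mathcal L$ is $\mathrm{poly}$-Lipschitz in its arguments. The errors of successive steps thus add up without amplification, first for $w$ and then for $p$. Every solution of (B.2) satisfies
$$
\|\hat w_i-w_{t_i}\|+|\hat p_i-p_{t_i}|_1\le\mathrm{poly}\cdot\tau.\tag{B.3}
$$

*Step 3: freezing the closing price.* Assume that $|\mathcal Z|=1$, so that $P$ and $V$ are deterministic. Let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_2$ refer to $L^2(0,T)$.

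For fixed $V$, the payoff of a strategy is a term independent of $P$, minus the scalar product of $P$ with its expected net flow. Adding the optimality inequalities for $P$ and $P'$ gives
$$
\big\langle P-P',\,F[P,V]-F[P',V]\big\rangle\le0.
$$
Let $(\mathcal I\mu)_t:=\int_0^t\mu_s\,\mathrm ds$, with adjoint $(\mathcal I^*\mu)_t=\int_t^T\mu_s\,\mathrm ds$. For $\eta\in(0,1]$, define
$$
G_V(\mu):=\eta\mu+\mathcal I^*\big(\mu-\kappa F[\mathcal I\mu,V]\big).
$$
Since $\langle\mathcal I\mu,\mu\rangle=\frac12(\mathcal I\mu)_T^2\ge0$, we obtain
$$
\big\langle G_V(\mu)-G_V(\mu'),\,\mu-\mu'\big\rangle\ge\eta\|\mu-\mu'\|_2^2.
$$
By (B.1), $G$ is Lipschitz in $(\mu,V)$ with a constant $C$ such that $2\le C\le\mathrm{poly}$. Expanding the square, as in Zarantonello [20], shows that
$$
\mu\longmapsto\mu-\eta C^{-2}G_V(\mu)\tag{B.4}
$$
is a contraction of ratio $(1-\eta^2/C^2)^{1/2}$. Thus $G_V$ has a unique zero $\mu^V$, and $\|\mu^V-\mu^{V'}\|_2\le C|V-V'|/\eta$.

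Set $P^V:=\mathcal I\mu^V$ and $F^V:=F[P^V,V]$. The equation $G_V(\mu^V)=0$ means that $\eta\,\partial_t\mu^V=\mu^V-\kappa F^V$ and $\mu^V_T=0$. Hence
$$
\mu^V_t=\frac\kappa\eta\int_t^T\mathrm e^{-(s-t)/\eta}F^V_s\,\mathrm ds,\qquad |\mu^V|\le\kappa\alpha,\qquad \big|P^V_t-\kappa(\mathcal IF^V)_t\big|=\eta\big|\mu^V_t-\mu^V_0\big|\le2\eta\kappa\alpha.
$$
Together with (B.1), this gives
$$
\|P^V-\Gamma(P^V)\|\le\mathrm{poly}\cdot\big(\eta+|P^V_T-V|\big).
$$
The function $V\mapsto P^V_T-V$ is $(\mathrm{poly}/\eta)$-Lipschitz. It is non-negative at $-\kappa\alpha T$ and non-positive at $\kappa\alpha T$. A uniform grid of $\mathrm{poly}/\eta^2$ points therefore contains a value $V$ with $|P^V_T-V|\le\eta$.

*Step 4: the polynomial-time algorithm.* For each $V$ in this grid, iterate (B.4) from $\mu=0$, and truncate each iterate at $\pm\kappa\alpha$. Truncation does not increase the distance to $\mu^V$.

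If $\mu$ is a step function of mesh $\tau$ bounded by $\kappa\alpha$, the scheme (B.2) computes $F[\mathcal I\mu,V]$ within $\mathrm{poly}\cdot\tau$. Moreover, $G_V(\mu)-\eta\mu$ is $2\kappa\alpha$-Lipschitz in time. The next iterate can thus be replaced by a step function with rounded values, at the cost of an error $\mathrm{poly}\cdot\tau$. By contraction, the accumulated error stays below $\mathrm{poly}\cdot\tau/\eta^2$.

Take $\tau$ equal to $\eta^3$ divided by a large enough polynomial in $\mathsf S$. After $O(C^2\eta^{-2}\log(\mathsf S/\eta))$ iterations, we obtain a piecewise affine $\hat P^V$ with $\|\hat P^V-P^V\|\le\eta$. Return the one that minimises $|\hat P^V_T-V|$. For this value, $|P^V_T-V|\le3\eta$. Since $\Gamma$ is $\mathrm{poly}$-Lipschitz, $\hat P^V$ is a $(\mathrm{poly}\cdot\eta)$-equilibrium. Choosing $\eta$ equal to $\varepsilon$ divided by a large enough polynomial proves Theorem 4.3. $\square$

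*Step 5: the general case.* Close the scheme (B.2) by setting
$$
P_{t_i}:=\kappa\sum_{q,b}q\,(\hat p_i-\hat p_0)(q,b),\qquad V:=P_T.
$$
Add a scalar adapted unknown $\hat u$, subject to $\hat u_i\approx\mathbb E_i\hat u_{i+1}$ and $\hat u_{T/\tau}\approx P_T$. Fix the tolerance at $R\tau^2$, and require all coordinates of $(\hat p,\hat w,\hat u)$ to be multiples of $\tau^2$ bounded by $R$. By Step 2, for a suitable $R\le\mathrm{poly}$, rounding an exact equilibrium gives a solution of this finite system.

Conversely, take any solution and interpolate $P$ linearly. Since $\hat p_{i+1}$ is $\mathcal G_{t_i}$-measurable, $P$ belongs to $\mathcal C$. It is $\mathrm{poly}$-Lipschitz by the second line of (B.2). Then (B.3) and the relations for $\hat u$ give
$$
\|P-\Gamma(P)\|+\big|\hat u_0-\mathbb E[P_T]\big|\le\mathrm{poly}\cdot\tau.
$$
For $\tau$ equal to $\varepsilon$ divided by a large enough polynomial, $\hat u_0$ is a valid answer to PRICE.

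It remains to find such a value. Call a tuple $(i,z,\hat p,\hat w,\hat u)$ *feasible* in either of the following cases:

- $i=T/\tau$ and the terminal relations hold;
- $i<T/\tau$, and there are one vector $\hat p'$ and, for each possible public state $z'$ at time $t_{i+1}$, a pair $(\hat w'_{z'},\hat u'_{z'})$, such that the one-step relations hold and every tuple $(i+1,z',\hat p',\hat w'_{z'},\hat u'_{z'})$ is feasible.

By the Markov property, the initial values of solutions are exactly the feasible tuples with $i=0$, $z=Z_0$ and $\hat p\approx p_0$. A tuple and a candidate list of its successors take $O(d|\mathcal Z|\log(\mathsf S/\varepsilon))$ bits, and the recursion has depth $T/\tau$. A depth-first search therefore uses space $(\mathsf S/\varepsilon)^{O(1)}$. Tabulating the feasible tuples backwards in time takes $(\mathsf S/\varepsilon)^{O(d|\mathcal Z|)}$ operations. This proves Theorem 4.4. $\square$
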